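# On the functional modal classifier: identification and minimax rates from noisy labels

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional mode; Functional statistics; Binary response; Label noise; Minimax rate.

**Abstract.** We study classification by the sign of the conditional mode of a latent variable when only class labels are observed. The covariates are a curve $X$ and a scalar $V$ that shifts the latent variable. Labels may be flipped at unknown rates depending on $X$. We show that the mode is the only centre of a unimodal law that such labels identify locally. We then bound the minimax risk for the classification boundary, assuming a quadratic peak, a conditional density of $V$ bounded below, and error rates whose sum stays away from one. If $V$ is independent of $X$, the latent noise may vary arbitrarily with $X$. If $V$ may depend on $X$ and the label probability is $\nu$-Hölder in $X$, with $\nu\le1$, the rate can be governed by triples of neighbouring observations. For a boundary of smoothness $s\ge\nu/3$ on $[0,1]^D$ it is $n^{-1/\gamma}$, where $\gamma=\max\{7+D/s,\ 3+2D/\nu+D/(3s)\}$. For curves in a Sobolev ellipsoid and a linear boundary it is logarithmic, whereas independence makes it polynomial.

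## 1. Introduction

Modal regression predicts a response by its most likely value given the covariates. It is attractive when the noise is skewed or heavy-tailed. We refer to Lee (1989) for the linear model, Ferraty and Vieu (2006) for functional regressors, and Ota *et al.* (2019) for estimation through quantile regression.

Azzi *et al.* (2022) carried the quantile approach over to functional data. They also proposed, by analogy with Manski (1985), to classify a curve by the sign of the conditional mode of a latent response. They give no theory for this rule, and their estimator needs the latent response itself. Three questions thus arise. Can the rule be learned from labels? In what sense is it robust? How accurately can it be learned?

Binary response models are usually identified through a latent median (Manski, 1985; Horowitz, 1992), or through a latent mean and a special regressor with large support (Lewbel, 2000). Misclassified labels bias the usual estimators (Hausman *et al.*, 1998). When the error rates are unknown, the Bayes rule is in general not identified (Bakshi and Maity, 2023). Constant error rates can be recovered from points where the clean label is almost certain (Reeve and Kabán, 2019). Without further covariates, a latent mode is the inflection point of an S-shaped regression function. Feng *et al.* (2022) locate a cubic inflection point at the rate $n^{-1/7}$, up to a logarithm.

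We answer the three questions when one scalar covariate acts as a pure shift of the latent variable. The mode turns out to be the only centre that is locally identified under unknown label errors (Theorem 1). We give an upper bound for the risk (Theorem 2) and a lower bound of the same form (Theorem 3). Under the hypotheses of Section 3, they match for Hölder boundaries in finite dimension and for a Sobolev ellipsoid of curves. We know of no earlier minimax result for a latent conditional mode.

The rates have a phase transition. Transitions caused by *pairs* of neighbouring observations are known for semiparametric functionals (Robins *et al.*, 2009), variance estimation (Shen *et al.*, 2020) and treatment effects (Kennedy *et al.*, 2024). Here we construct priors under which pairs carry no information, and the rate is set by *triples*.

Section 2 describes the model and the estimator. The results are stated in Section 3 and proved in Section 4. Section 5 derives explicit rates, and Section 6 contains comments.

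## 2. The model

Let $X$ have law $\pi$ on a semi-metric space $(\mathcal F,d)$, and let $V$ be a real covariate, such as a dose, a price or one coordinate of a curve. The latent response is
$$Y^*=V-Z,$$
where $Z$ is independent of $V$ given $X$. Given $X=x$, the variable $Z$ has distribution function $F(\cdot|x)$, density $f(\cdot|x)$ and mode $\theta(x)$. The conditional mode of $Y^*$ is $v-\theta(x)$. So the *modal rule* assigns $(x,v)$ to the class $\{Y^*>0\}$ when $v>\theta(x)$. If $f(\cdot|x)$ is symmetric, this is the Bayes rule for the clean label.

The observed label $Y$ is obtained from $\mathbb 1\{Y^*>0\}$ by changing 0 into 1 with probability $e_0(X)$, and 1 into 0 with probability $e_1(X)$. Hence
$$\eta(v,x):=\mathbb P(Y=1\mid V=v,X=x)=e_0(x)+\big(1-e_0(x)-e_1(x)\big)F(v|x).\tag{1}$$
We observe $n$ independent copies $(X_i,V_i,Y_i)$. The boundary $\theta$ belongs to a known class $\Theta$ of Borel functions from $\mathcal F$ to $[-1/2,1/2]$. The loss is
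$$\|\hat\theta-\theta\|_\pi=\int|\hat\theta-\theta|\,d\pi .$$
When the conditional density of $V$ is bounded above and below, this is of the order of the probability of disagreeing with the modal rule.

The estimator uses a resolution $r\in(0,1)$, a finite Borel partition $\mathcal A$ of $\mathcal F$, and the constant $C_0=28/c_0$, with $c_0$ as in Section 3. Take a smallest subset of $\Theta$ that is an $r$-net for the supremum norm, and let $H(r)$ be one plus the logarithm of its size. Round its members towards zero to multiples of $r$, and call the resulting set $\Theta_r$.

Two candidates $g,g'\in\Theta_r$ are compared as follows. A *block* is a nonempty set
$$B=A\cap\{g=a\}\cap\{g'=a'\},\qquad A\in\mathcal A,\qquad \Delta_B:=|a-a'|\ge C_0r .$$
Cut the segment between $a$ and $a'$ into seven equal parts, and let $I_1,I_2,I_3$ be the second, fourth and sixth from the left. Let $m_B$ be the smallest of the numbers of observations in $B\times I_1$, $B\times I_2$ and $B\times I_3$. Form $m_B$ disjoint triples by taking one observation from each set, in the order of their indices. For a triple with $V_{(1)}<V_{(2)}<V_{(3)}$ and labels $Y_{(1)},Y_{(2)},Y_{(3)}$, put
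$$\Gamma=Y_{(2)}-\lambda Y_{(1)}-(1-\lambda)Y_{(3)},\qquad \lambda=\frac{V_{(3)}-V_{(2)}}{V_{(3)}-V_{(1)}} .$$
Define
$$S(g,g')=\sum_B\operatorname{sign}(a'-a)\,\Delta_B^3\sum_{\text{triples of }B}\Gamma,\qquad U(g,g')=\sum_Bm_B\Delta_B^6 .$$
Then $S$ is antisymmetric and $U$ is symmetric. The estimator is
$$\hat\theta\in\arg\min_{g\in\Theta_r}\ \max\{U(g,g'):\ g'\in\Theta_r,\ S(g,g')\le0\}.\tag{2}$$
Curvature statistics built on triples appear in Abrevaya and Jiang (2005). Estimation by pairwise tests on a net goes back to Le Cam and Birgé; see Birgé (2006).

## 3. Main results

We begin with identification, for which $x$ may be fixed. Let $\mathcal U$ be the set of positive continuous densities on $\mathbb R$ that increase strictly up to a point and decrease strictly after it. A *centre* is a map $T:\mathcal U\to\mathbb R$ that returns the point of symmetry of every symmetric density.

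We call $T$ *locally identified* if $T(\tilde f)=T(f)$ whenever $f,\tilde f\in\mathcal U$ give the same function (1) on an open interval containing $T(f)$. Each of the two densities may have its own error rates, with sum less than one.

**Theorem 1.** *The mode is the only locally identified centre.*

**Remark 1.** Some restriction such as the shift covariate is needed. Azzi *et al.* (2022) take $Y^*=m(X)+\varepsilon$ with $m$ unrestricted. Fix any class probability $P(x)\in(0,1)$ and any $\alpha\in(0,1)$. Let $\varepsilon$ be independent of $X$, with a density in $\mathcal U$, mode 0 and $F_\varepsilon(0)=\alpha$. Then $m=-F_\varepsilon^{-1}(1-P)$ produces the class probability $P$, and the modal rule is $\{P>1-\alpha\}$. In that model the labels are therefore compatible with every threshold.

For the rates, fix $c_0\in(0,1/5]$, $L>0$ and $\nu\in(0,1]$. The following conditions are required for $|v|\le1$ and for $x,x'$ in a set of $\pi$-measure one.

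**(H1)** $V$ has a conditional density $p(v|x)\ge c_0$.

**(H2)** $f(\cdot|x)$ is unimodal with mode $\theta(x)$, where $\theta\in\Theta$. It is $C^1$ on $[-1,1]$, and $(\theta(x)-v)f'(v|x)\ge c_0(v-\theta(x))^2$.

**(H3)** $e_0(x)+e_1(x)\le1-c_0$.

We add *one* of the next two conditions.

**(H4)** $|\eta(v,x)-\eta(v,x')|\le L\,d^\nu(x,x')$.

**(H5)** $V$ is independent of $X$.

Condition (H2) asks for a peak that is at least quadratic. Without label errors, (H4) is the Hölder condition on $F$ used by Azzi *et al.* (2022), imposed globally. It asks for no regularity of $p$. Condition (H5) holds when $V$ is randomized, and asks for no regularity of $F$, $e_0$ or $e_1$ in $x$.

Write $R_n$ for the minimax value of $\mathbb E\|\hat\theta-\theta\|_\pi$ under (H1)–(H4). Write $R_n^\perp$ for its value under (H1)–(H3) and (H5). In both, $\pi$ is arbitrary. Put $h_r=(r^3/L)^{1/\nu}$, and let $M(r)$ be the least size of a Borel partition of $\mathcal F$ into sets of diameter at most $h_r$. The letters $c,C$ denote positive constants that may change from line to line.

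**Theorem 2.** *Assume (H1)–(H3), and let $H\ge H(r)$. Suppose that one of the following holds.*

*(a) Condition (H4) holds, every $g\in\Theta$ satisfies $|g(x)-g(x')|\le L'd^{\nu/3}(x,x')$, the partition $\mathcal A$ realizes $M(r)$, and*
$$\min\{nr^7,\ n^3r^9/M(r)^2\}\ge H.\tag{3}$$

*(b) Condition (H5) holds, $\mathcal A=\{\mathcal F\}$, and $nr^7\ge H$.*

*Then, with $C$ depending only on $c_0,L,L'$,*
$$\mathbb P\big(\|\hat\theta-\theta\|_\pi>Czr\big)\le3e^{-z^7H}\quad(z\ge1),\qquad \mathbb E\|\hat\theta-\theta\|_\pi\le Cr .$$

The bound $O(r)$ thus holds almost completely as soon as $H\ge2\log n$.

The lower bound uses a packing counterpart of $M(r)$ and $H(r)$. Let $r\le1/4$ and $J\ge1$. An *$(r,M,H)$-frame* with constant $J$ consists of a law $\pi$, a Borel set $\mathcal F_0$ of $\pi$-measure one, and Borel functions $\varphi_1,\dots,\varphi_M:\mathcal F_0\to[0,1]$. The functions are split into $H$ groups of equal size, with sums $\psi_1,\dots,\psi_H$. With $O_j=\{\varphi_j>0\}$, we require:

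**(F1)** $\pi(O_j)\le J/M$, each point lies in at most $J$ of the $O_j$, and $|\varphi_j(x)-\varphi_j(x')|\le(d(x,x')/h_r)^\nu$.

**(F2)** The sets $\{\psi_k>0\}$ are disjoint, $\psi_k\le1$, and $\int\psi_k\,d\pi\ge1/(JH)$. For all $t\in[0,r]$ and $\sigma\in\{0,1\}^H$, the function $t\sum_k\sigma_k\psi_k$ is the restriction of a member of $\Theta$.

**Theorem 3.** *Suppose that an $(r,M,H)$-frame exists. If*
$$\min\{nr^7,\ n^3r^9/M^2\}\le H,\tag{4}$$
*then $R_n\ge cr$. If $nr^7\le H$, then also $R_n^\perp\ge cr$. The constant $c$ depends only on $J$. Both bounds hold even if $\pi$ is the known law of the frame, there are no label errors, and $1/4\le p\le3/4$ on $[-1,1]$.*

## 4. Proofs

### 4.1. Proof of Theorem 1

If $f$ and $\tilde f$ give the same function (1) on an open interval, they are proportional there. If the interval contains the mode of $f$, that point is a local maximum of $\tilde f$, and hence its mode. So the mode is locally identified.

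Now let $T$ be a centre, and suppose that $T(f)$ is smaller than the mode of $f$. Choose $m$ strictly between the two, and put
$$\tilde f(v)=\frac{f(m-|v-m|)}{2F(m)} .$$
This density lies in $\mathcal U$ and is symmetric about $m$, so $T(\tilde f)=m\ne T(f)$. On $(-\infty,m)$ we have $\frac12F=F(m)\tilde F$. These are the functions (1) for the error rates $(0,1/2)$ and $(0,1-F(m))$. Thus $T$ is not locally identified. The case where $T(f)$ exceeds the mode is symmetric. ∎

### 4.2. Proof of Theorem 2

Choose $g^*\in\Theta_r$ with $\sup|g^*-\theta|\le2r$. Let $K$ bound the number of blocks in any comparison.

In case (a), each candidate takes a bounded number of values on each set of $\mathcal A$, so we may take $K=CM(r)$. In case (b) we take $K=4/r^2$. Then $nr^7\ge1$ gives $n^3r^9/K^2\ge nr^7/16$. In both cases,
$$\min\{nr^7,\ n^3r^9/K^2\}\ge cH.\tag{5}$$
The theorem follows from two lemmas, in which $c_1=c_0^2/2744$.

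**Lemma 1.** *For $g\in\Theta_r$ and $u>0$, we have $\mathbb P\big(S(g^*,g)\le0,\ U(g^*,g)\ge u\big)\le e^{-c_1^2u/2}$.*

**Lemma 2.** *If $g\in\Theta_r$ and $\rho:=\|g-g^*\|_\pi\ge2C_0r$, then*
$$\mathbb P\big(U(g^*,g)<u\big)\le2\exp\big(u-c\min\{n\rho^7,\ n^3\rho^9/K^2\}\big).$$

Take $u=4z^7H/c_1^2$ and a large constant $C_1$. By (5) and a union bound over $\Theta_r$, the following two statements hold with probability at least $1-3e^{-z^7H}$:

- every $g$ with $S(g^*,g)\le0$ has $U(g^*,g)<u$;
- every $g$ with $\|g-g^*\|_\pi\ge C_1zr$ has $U(g^*,g)\ge u$.

By the first, the criterion in (2) is below $u$ at $g^*$, and hence at $\hat\theta$. One of $S(g^*,\hat\theta)$ and $S(\hat\theta,g^*)$ is nonpositive, so $U(g^*,\hat\theta)<u$. By the second, $\|\hat\theta-\theta\|_\pi\le C_1zr+2r$. Integrating over $z$ bounds the expectation. ∎

**Proof of Lemma 1.** Condition on all the $V_i$ and on the blocks containing the $X_i$. This fixes the triples and $U$. The labels are independent, and in a block $B$ they have means $\eta_B(V_i)$, where $\eta_B(v)=\mathbb E[\eta(v,X)\mid V=v,X\in B]$. Put $\bar\eta_B(v)=\mathbb E[\eta(v,X)\mid X\in B]$. Then
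$$|\eta_B-\bar\eta_B|\le r^3.\tag{6}$$
Indeed, under (H5) the two functions coincide. Under (H4), both are averages of $\eta(v,\cdot)$ over a set of diameter at most $h_r$.

Suppose that $g^*=a<a'=g$ on $B$, and write $\Delta=\Delta_B$. For $x\in B$ we have $\theta(x)\le a+2r\le a+\Delta/14$. By (H2) and (H3), $\partial_v^2\eta(v,x)\le-c_0^2\Delta/14$ on $[a+\Delta/7,a']$. The gaps between the intervals $I_l$ have length $\Delta/7$, so
$$\eta(V_{(2)},x)-\lambda\eta(V_{(1)},x)-(1-\lambda)\eta(V_{(3)},x)\ \ge\ \frac12\cdot\frac{c_0^2\Delta}{14}\Big(\frac\Delta7\Big)^2=2c_1\Delta^3 .$$
Average over $x\in B$ and use (6). The conditional mean of $\Gamma$ is then at least $2c_1\Delta^3-2r^3\ge c_1\Delta^3$. When $a>a'$, the same argument bounds it above by $-c_1\Delta^3$.

Thus $S(g^*,g)$ has conditional mean at least $c_1U$. It is a sum of independent terms bounded by $\Delta_B^3$ in absolute value. By Hoeffding's inequality, it is nonpositive with conditional probability at most $e^{-c_1^2U/2}$. ∎

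**Proof of Lemma 2.** The statistic $U$ increases with the sample, and a Poisson variable with mean $n$ is at most $n$ with probability at least $1/2$. At the price of a factor 2, we may therefore take a Poisson sample size with mean $n$. The counts in the sets $B\times I_l$ are then independent Poisson variables, with means at least $\lambda_B=c_0n\pi(B)\Delta_B/7$.

Let $k=\lceil\lambda_B\rceil$. Each count dominates a sum of $k$ independent Poisson variables with mean $\lambda_B/k\le1$. So $m_B$ dominates a binomial variable with parameters $k$ and $(\lambda_B/2k)^3$. For $0\le t\le1$ this gives
$$\mathbb Ee^{-tm_B}\le\exp\big(-ct\min\{\lambda_B,\lambda_B^3\}\big).$$
Since $\Delta_B\le1$, it follows that
$$\mathbb Ee^{-U}\le\exp\Big(-c\sum_B\Delta_B^6\min\{\lambda_B,\lambda_B^3\}\Big).\tag{7}$$

Outside the blocks, $|g-g^*|<C_0r\le\rho/2$. Hence $\sum_B\pi(B)\Delta_B\ge\rho/2$. Either the blocks with $\lambda_B\ge1$, or those with $\lambda_B<1$, contribute at least $\rho/4$ to this sum. The sums below run over the family concerned.

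In the first case, Jensen's inequality gives $\sum\pi(B)\Delta_B^7\ge(\rho/4)^7$. In the second, Hölder's inequality gives
$$\frac\rho4\le\Big(\sum\pi(B)^3\Delta_B^9\Big)^{1/9}\Big(\sum\pi(B)^{3/4}\Big)^{8/9}\le\Big(\sum\pi(B)^3\Delta_B^9\Big)^{1/9}K^{2/9}.$$
So the sum in (7) is at least $c\min\{n\rho^7,n^3\rho^9/K^2\}$. Markov's inequality finishes the proof. ∎

### 4.3. Proof of Theorem 3

Correlating a perturbation of the regression with one of the design is an idea of Robins *et al.* (2009). Matching moments on small clusters of observations is used by Shen *et al.* (2020). The new ingredient is the next proposition, which hides a quadratic signal from all pairs. Let $\mu$ be the uniform law on $[-1,1]$.

**Proposition 1.** *For all $\beta,\epsilon\in(0,1)$ there are $\tau\in(0,\epsilon]$ and two discrete laws $\Lambda_0,\Lambda_1$ of a triple $(q,a,b)$, where $q$ is a function on $[-1,1]$, with the following properties.*

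*(i) $\int q\,d\mu=1$, $|q-1|\le\beta$ and $|a|,|b|\le\epsilon$.*

*(ii) The law of $q$ is the same under $\Lambda_0$ and $\Lambda_1$.*

*(iii) For all $u,u'\in[-1,1]$ and $i,i'\in\{0,1\}$, the quantity*
$$\mathbb E_{\Lambda_\sigma}\big[q(u)q(u')(a+bu+\sigma\tau u^2)^i(a+bu'+\sigma\tau u'^2)^{i'}\big]$$
*does not depend on $\sigma\in\{0,1\}$.*

Integrating over $u'$ with $i'=0$ shows that the one-point moments agree as well. We first deduce the theorem.

*The models.* Take $\beta=1/(4J)$, and let $\epsilon$ be small, depending only on $J$. Let
$$f_0(v)=\tfrac13-\tfrac18v^2\quad(|v|\le1),\qquad f_0(v)=\tfrac5{24}e^{1-|v|}\quad(|v|>1).$$
This is a unimodal density. Its distribution function $F_0$ maps $[-1,1]$ into $[5/24,19/24]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

Given $\sigma\in\{0,1\}^H$, draw independent triples $(q_j,a_j,b_j)$, using $\Lambda_{\sigma_k}$ when $j$ is in group $k$. Put
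$$\delta_j(u)=\chi(u)(a_j+b_ju+\sigma_k\tau u^2),\qquad F(v|x)=F_0(v)+r^3\sum_j\varphi_j(x)\delta_j(v/r),$$
and take $e_0=e_1=0$. To define the design, let
$$Q_x(u)=\prod_{j:\,x\in O_j}q_j(u)\quad(-1\le u\le1),\qquad Q_x(u)=2-\int Q_x\,d\mu\quad(1<u\le3).$$
Set $p(v|x)=Q_x(v/r)/2$ on $W=[-r,3r]$, and $p(v|x)=1/2$ on the rest of $[-1,1]$. This is a density with values in $[1/4,3/4]$, and $\mathbb P(V\in W\mid X)=2r$. In particular, (H1) holds.

For small $\epsilon$, the derivative $f(\cdot|x)$ of $F(\cdot|x)$ is a positive density. Put $\theta_\sigma=8\tau r\sum_k\sigma_k\psi_k$, which is admissible by (F2). For $|v|\le r/2$ we have
$$f'(v|x)=-(v-\theta_\sigma(x))/4 .$$
For $r/2\le|v|\le1$, both $|f'(v|x)+v/4|$ and $|\theta_\sigma(x)|$ are at most $C\epsilon|v|$. So (H2) holds with mode $\theta_\sigma$. Finally, (F1) gives
$$|F(v|x)-F(v|x')|\le6J\epsilon L\,d^\nu(x,x'),$$
which implies (H4).

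*The divergence.* Let $P_\sigma$ be the law of the sample, averaged over the triples. Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $k$. The variables $X_i$ and $\mathbb 1\{V_i\in W\}$ have the same law in every model, so we condition on them. Observations with $V_i\notin W$ also have a fixed law.

Form a graph whose vertices are the observations with $V_i\in W$ and $\psi_k(X_i)>0$. Join two vertices when their covariates lie in a common $O_j$. Distinct components involve disjoint sets of triples, all in group $k$. They are therefore independent of each other and of the remaining observations. The law of the remaining observations is the same under $\sigma$ and $\sigma'$.

We claim that a component with one or two vertices has the same law under $\sigma$ and $\sigma'$. The likelihood of one observation is $Q_x(u)$ times an affine function of the $\delta_j(u)$ with $x\in O_j$. So the likelihood of two observations is a fixed linear combination of products
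$$\prod_jq_j(u)^{l_j}q_j(u')^{l_j'}\delta_j(u)^{i_j}\delta_j(u')^{i_j'},\qquad 0\le i_j\le l_j\le1,\quad 0\le i_j'\le l_j'\le1,$$
and of their integrals in $u$ or $u'$. The integrals arise from points in $(1,3]$. By independence, the expectation of each product factorizes over $j$. By Proposition 1, each factor is the same under $\sigma$ and $\sigma'$. A single observation is handled in the same way, which proves the claim.

Now consider a component with $m$ vertices. By (ii), we can couple the two priors so that the $q_j$ coincide. The coupled models have the same design. Their label probabilities lie in $[1/8,7/8]$ and differ by at most $6\epsilon r^3$. By joint convexity, the Kullback–Leibler divergence for the component is at most $Cm\epsilon^2r^6$. Hence
$$\mathrm{KL}(P_\sigma,P_{\sigma'})\le C\epsilon^2r^6\,\mathbb EN,$$
where $N$ counts the vertices in components of size at least three.

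Since $\pi(\psi_k>0)\le J/H$, the expected number of vertices is at most $2nrJ/H$. Moreover, each vertex counted by $N$ lies on a path with three vertices. The union of the sets $O_j$ containing a given point has measure at most $J^2/M$. So we also have
$$\mathbb EN\le3(2nr)^3\,\frac JH\Big(\frac{J^2}M\Big)^2 .$$
Together with (4), these two bounds give $\mathrm{KL}(P_\sigma,P_{\sigma'})\le C\epsilon^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

*Conclusion.* We use Assouad's argument. For any estimator, the losses on $\{\psi_k>0\}$ against $\theta_\sigma$ and against $\theta_{\sigma'}$ add up to at least $8\tau r/(JH)$. Average over $\sigma$ and sum over $k$. This gives $R_n\ge2\tau r/J$.

For $R_n^\perp$, take instead $q_j=1$, $a_j=b_j=0$ and $\tau=\epsilon$. Then $V$ is uniform and independent of $X$. Counting all the vertices gives $\mathrm{KL}\le C\epsilon^2nr^7/H$, and the conclusion follows in the same way. ∎

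**Proof of Proposition 1.** Let $\mathcal Q$ be the set of Borel functions $q$ with $\int q\,d\mu=1$ and $|q-1|\le\beta$. Write $(q\otimes q)(u,u')=q(u)q(u')$. Consider the five kernels
$$w_\alpha(u,u')=(-uu')^{\alpha_1}(u+u')^{\alpha_2},\qquad \alpha\in\mathbb N^2,\quad 1\le|\alpha|\le2 .$$

*Step 1.* There is an integer $K$, depending only on $\beta$, such that for every $q\in\mathcal Q$ and every $\alpha$,
$$w_\alpha\cdot(q\otimes q)=\sum_{l=1}^Kc_l\,q_l\otimes q_l,\qquad q_l\in\mathcal Q,\quad|c_l|\le K.\tag{8}$$
Indeed, $w_\alpha$ is a symmetric polynomial, so it is a finite linear combination of kernels $g\otimes g$ with $g$ a polynomial. It is thus enough to treat $G\otimes G$, where $G=gq$ is bounded by a constant. Write $G=\int G\,d\mu+Ae$, with the constant $A$ so large that $|e|\le\beta$. Then $G\otimes G$ is a combination, with bounded coefficients, of
$$1\otimes1,\qquad(1+e)\otimes(1+e),\qquad(1-e)\otimes(1-e).$$

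*Step 2.* Build a tree whose root carries the function 1. A node carrying $q$ has $5K$ children, indexed by $(\alpha,l)$, which carry the functions $q_l$ of (8). Give each node of depth $m$ the probability $\frac12(10K)^{-m}$. These probabilities sum to one.

Let $\omega$ be the resulting random node and $q$ its function. Put $\zeta_\alpha(\omega)=10Kc_l$ if $\omega$ is a child of type $(\alpha,l)$, and $\zeta_\alpha(\omega)=0$ otherwise. Summing (8) over the parents gives
$$\mathbb E[\zeta_\alpha\,q\otimes q]=w_\alpha\,\mathbb E[q\otimes q],\qquad|\zeta_\alpha|\le10K^2.\tag{9}$$

*Step 3.* Under $\Lambda_1$, let $(a,b)$ be uniform on $\{-\epsilon,0,\epsilon\}^2$ and independent of $\omega$. A polynomial $P(a,b)$ of degree at most two is determined by its values on this grid. Hence there are functions $R_\alpha$ on the grid such that
$$\mathbb E[PR_\alpha]=\mathbb E[\partial^\alpha P]/\alpha!$$
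for all such $P$. In particular $\mathbb ER_\alpha=0$.

Define $\Lambda_0$ by giving $(\omega,a,b)$ the density
$$1+\sum_\alpha\tau^{|\alpha|}\zeta_\alpha(\omega)R_\alpha(a,b)$$
with respect to its law under $\Lambda_1$. For small $\tau$ this density is positive. It leaves the law of $\omega$ unchanged, so (i) and (ii) hold.

Fix $u,u',i,i'$, and let $P(a,b)=(a+bu)^i(a+bu')^{i'}$. The affine function $y\mapsto-\tau uu'+\tau(u+u')y$ agrees with $\tau y^2$ at $y=u$ and $y=u'$. For $\sigma=1$, the quantity in (iii) therefore equals
$$\mathbb E[q(u)q(u')]\ \mathbb EP\big(a-\tau uu',\,b+\tau(u+u')\big).$$
By Taylor's formula, this is
$$\mathbb E[q(u)q(u')]\Big(\mathbb EP+\sum_\alpha\tau^{|\alpha|}w_\alpha(u,u')\,\mathbb E[PR_\alpha]\Big).$$
By (9), the last expression equals $\mathbb E_{\Lambda_0}[q(u)q(u')P(a,b)]$, which is the quantity for $\sigma=0$. ∎

## 5. Explicit rates

We use two classical entropy estimates (Kolmogorov and Tikhomirov, 1961). A ball of $C^s([0,1]^D)$ has supremum-norm entropy of order $r^{-D/s}$. An ellipsoid with semi-axes $j^{-m}$, $j\ge1$, has entropy of order $h^{-1/m}$. Constants in this section depend on the fixed parameters of the model.

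**Corollary 1.** *Let $\mathcal F=[0,1]^D$ with the Euclidean distance. Let $\Theta$ consist of the functions in the unit ball of $C^s$ with values in $[-1/2,1/2]$, where $s\ge\nu/3$. Then*
$$R_n\asymp n^{-1/\gamma},\qquad\gamma=\max\Big\{7+\frac Ds,\ \ 3+\frac{2D}\nu+\frac D{3s}\Big\},\qquad\text{and}\qquad R_n^\perp\asymp n^{-1/(7+D/s)} .$$
*If $\Theta$ consists of the affine functions with values in $[-1/2,1/2]$, the same formulas hold with $s=\infty$, up to a power of $\log n$. All the lower bounds hold with $X$ uniform.*

**Proof.** We have $H(r)\le Cr^{-D/s}$ and $M(r)\le Cr^{-3D/\nu}$. Theorem 2 gives the upper bounds.

For the lower bounds, cut $[0,1]^D$ into $H=\ell^{-D}$ cubes of side $\ell$. Choose $\ell$ of order $r^{1/s}$, and at least a large multiple of both $r^{1/s}$ and $h_r$. This is possible because $s\ge\nu/3$. Let $\psi_k$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside the $k$-th cube. Then (F2) holds.

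Subdivide the cubes by a grid whose mesh is of order $h_r$ and at least a large multiple of $h_r$. For group $k$, take the products of $\psi_k$ with the multilinear hat functions at the grid nodes of the $k$-th cube. These products sum to $\psi_k$. They are $1/h_r$-Lipschitz with values in $[0,1]$, so they satisfy the Hölder bound in (F1). We obtain a frame with $M\asymp r^{-3D/\nu}$ and with $J$ independent of $r$. Theorem 3 applies with $r$ a small multiple of the stated rate.

For affine boundaries, use $H(r)\le C\log(2/r)$ in the upper bound. In the lower bound take $H=1$ and $\psi_1=1$. ∎

Dependence between $V$ and $X$ thus slows the rate exactly when $D\big(\frac1\nu-\frac1{3s}\big)>2$. For a linear boundary and $\nu=1$, the exponent is $1/7$ when $D\le2$, and $1/(2D+3)$ when $D\ge3$.

**Corollary 2.** *Let $(u_j)$ be an orthonormal basis of $L^2[0,1]$, let $m>0$, and let $\mathcal F=\{x:\sum_jj^{2m}\langle x,u_j\rangle^2\le1\}$ with the $L^2$ distance. Let $\Theta$ contain the constants in $[0,1/4]$ and satisfy the Hölder condition of Theorem 2(a). Then*
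$$R_n\asymp(\log n)^{-m\nu/3}.$$
*This applies to the linear class $\Theta=\{a+\langle b,\cdot\rangle:|a|\le1/4,\ \|b\|\le1/4\}$. For that class, however, $R_n^\perp\le Cn^{-m/(7m+1)}$.*

**Proof.** Take $r=C(\log n)^{-m\nu/3}$ with $C$ large. Then $\mathcal F$ has a partition into at most $\sqrt n$ sets of diameter at most $h_r$, on each of which members of $\Theta$ vary by at most $r/3$. So $M(r)\le\sqrt n$ and $H(r)\le C\sqrt n\log(2/r)$, and (3) holds for large $n$.

Next take $r=c(\log n)^{-m\nu/3}$ with $c$ small. Then $\mathcal F$ contains $M=n^2$ points at mutual distance at least $h_r$. The uniform law on these points, together with their indicators, is a frame with $H=J=1$. It satisfies (4).

Finally, $\sup_{\mathcal F}|\langle b,\cdot\rangle|=(\sum_jj^{-2m}\langle b,u_j\rangle^2)^{1/2}$. The linear class therefore has $H(r)\le Cr^{-1/m}$, and Theorem 2(b) applies. ∎

## 6. Discussion and comments

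### 6.1. On the features of the modal classifier

**Feature 1: Robustness.** Label errors that depend on the curve change $\eta(\cdot,x)$ by an increasing affine map. This moves the point where $\eta$ crosses $1/2$, but not its inflection point. The estimator never estimates the error rates. Since Theorem 3 holds for clean labels, errors satisfying the hypotheses do not change the rates of Section 5.

Further errors depending on $V$ are tolerated if their probability is at most $r^3$. The bound (6) then becomes $2r^3$, which our choice of $C_0$ still absorbs.

**Feature 2: The role of triples.** Both the level and the slope of $\eta(\cdot,x)$ are unknown functions of $x$. Eliminating them takes three observations with nearly the same curve. When the cells are sparsely filled and equally likely, a window of width $r$ contains about $(nr)^3/M^2$ such triples. Each carries information of order $r^6$. This explains the second term in (3), and Theorem 3 shows that no other method avoids it.

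Corollary 2 gives the consequence for functional data. When $V$ may depend arbitrarily on the curve, a linear model for the mode does not remove the curse of dimensionality, but randomizing $V$ does. Robins and Ritov (1997) found a similar contrast between known and unknown designs in missing data problems.

### 6.2. Some future tracks

The estimator (2) searches over a net, and it needs $c_0$ and a choice of $r$ and $\mathcal A$. Fast and adaptive versions remain to be found. We have not treated designs $p(v|x)$ that are smooth but not constant in $x$, which lie between (H4) and (H5). Nor do we know the rates when the latent density is symmetric or has more than two bounded derivatives. In the latter case, larger clusters than triples may become relevant.
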